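\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Generalized FGM copulas farthest from independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among generalized Farlie-Gumbel-Morgenstern (GFGM) copulas with a common shape parameter $p$, the extreme positive dependence (EPD) copula is the largest under the supermodular order. We ask whether it is also the farthest from independence. For $p=1/2$, the classical FGM case, we prove that it maximizes every $\Phi$-divergence from independence in every dimension. For $p\neq1/2$, the answer changes exactly at the Kullback-Leibler divergence. For fixed $p\ne 1/2$ and $\alpha>0$, and in all sufficiently large dimensions, the EPD copula maximizes the R\'enyi divergence of order $\alpha$ if and only if $\alpha\geq1$. In particular, it is the unique member of the family with minimal entropy once the dimension exceeds an explicit threshold. For $p\neq1/2$ and $\alpha<1$, we find the largest divergence up to a bounded term, and the average pairwise Spearman's rho of the maximizers tends to zero. If moreover $\min(p,1-p)=1/k$ for an integer $k\geq3$ and the dimension is a large multiple of $k$, we identify all the maximizers. They are built from $k$ mutually exclusive blocks of equal size.
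\end{abstract}

\textbf{Keywords: Generalized Farlie-Gumbel-Morgenstern copulas, multivariate Bernoulli distributions, high-dimensional copulas, copula entropy, R\'enyi divergence, majorization}

\section{Introduction}\label{sec:intro}

Farlie-Gumbel-Morgenstern (FGM) copulas are perturbations of the independence copula, and much of the work on their extensions aims to move further away from it. A well-known bivariate example is the family of \cite{HK99},
\begin{equation}\label{eq:hk}
C(u,v)=uv\left(1+\theta(1-u^b)(1-v^b)\right),\qquad -\min(1,b^{-2})\leq\theta\leq b^{-1},
\end{equation}
where $b>0$. The FGM copula is the case $b=1$.

In higher dimensions, these families are best described through Bernoulli random vectors. The authors of \cite{BCM22} match FGM copulas with multivariate Bernoulli distributions whose margins are symmetric. The authors of \cite{BCLM24} allow any success probability $p$ by means of Coxian-2 distributions. They obtain the generalized FGM (GFGM) copulas, which reduce to \eqref{eq:hk} with $b=p/(1-p)$ in two dimensions. They show that the comonotonic Bernoulli vector gives the largest copula under the supermodular order, called the extreme positive dependence (EPD) copula. This copula therefore maximizes the multivariate versions of Spearman's rho and Kendall's tau. Later extremal results concern convex bounds on sums and minimal dependence \cite{CMMS24,MS23}, and rank correlations for Sarmanov kernels \cite{B26}.

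These results compare copulas by their concordance, so positive and negative associations offset each other. A different way to measure dependence is the divergence of the copula from independence, which counts associations of either sign. This approach is developed in \cite{Joe87,Joe89}, where densities are compared by majorization and by relative entropy. See also \cite{A26} for the copulas farthest from independence in Wasserstein distance. We are not aware of any result on the largest divergence within the multivariate FGM or GFGM families. The supermodular order does not settle the matter, since divergences are not monotone under it. Enumerating the extremal points of the family is infeasible in high dimensions \cite{CMMS24}.

The objective of this paper is to decide whether the EPD copula is the $d$-variate GFGM copula farthest from independence, for a given common shape parameter $p$. For $p=1/2$, it is the farthest for every $\Phi$-divergence and every $d$ (Theorem \ref{thm:fgm}). For fixed $p\neq1/2$, the answer depends on the order $\alpha$ of the R\'enyi divergence.
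\begin{enumerate}
\item For fixed $\alpha\geq1$, the EPD copula is the unique maximizer for all large $d$ (Theorems \ref{thm:above} and \ref{thm:kl}). The case $\alpha=1$ says that it has the smallest entropy.
\item For fixed $\alpha<1$, it falls short of the maximum by an amount of order $d$. The maximizers come from Bernoulli vectors whose sum is nearly constant (Theorem \ref{thm:below}).
\item For fixed $\alpha<1$ and $\min(p,1-p)=1/k$ with $k\geq 3$ an integer, the maximizers are exactly the copulas built from $k$ equal, mutually exclusive blocks, provided $d$ is a large multiple of $k$ (Theorem \ref{thm:block}).
\end{enumerate}
Thus the Kullback-Leibler divergence and the Hellinger distance select the same FGM copulas. With any asymmetry $p\neq1/2$, they select very different dependence structures in high dimensions.

The paper is organized as follows. Section \ref{sec:prelim} collects notation and two lemmas. Section \ref{sec:all} contains the results that do not need a large dimension. Section \ref{sec:epd} treats the orders $\alpha\geq1$, and Section \ref{sec:below} treats the orders $\alpha<1$. Section \ref{sec:conclusion} states what remains open.

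\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $d\geq2$, $p\in(0,1)$, $q=1-p$ and $b=p/q$. Bold letters are vectors of length $d$. For $\bs i,\bs j\in\{0,1\}^d$, we write $|\bs i|$ for the number of ones and $\Delta(\bs i,\bs j)$ for the Hamming distance. Integrals without a stated measure are Lebesgue integrals over $[0,1]$ or $[0,1]^d$.

Logarithms are natural, $H$ is the Shannon entropy, $\MI$ is the mutual information, and $h(x)=-x\log x-(1-x)\log(1-x)$. We use the chain rule, the data processing inequality and Pinsker's inequality as in \cite{CT06}.

\subsection{GFGM copulas and their stochastic representation}

Let $\mathcal B_d(p)$ be the polytope of probability mass functions (pmfs) on $\{0,1\}^d$ whose margins all have mean $p$. Let $\bs I$ have pmf $f\in\mathcal B_d(p)$, and set $N=|\bs I|$. Following \cite{BCLM24}, the associated GFGM copula is the distribution of $\bs U=\bs U_0^{q}\bs U_1^{\bs I}$. Here operations are component-wise, $\bs U_0$ and $\bs U_1$ are uniform on $[0,1]^d$, and the three vectors are independent. Its density is
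\begin{equation}\label{eq:density}
c_f=\sum_{\bs i}f(\bs i)g_{\bs i},\qquad g_{\bs i}(\bs u)=\prod_{m=1}^dg_{i_m}(u_m),\qquad g_0(u)=\frac{u^b}{q},\qquad g_1(u)=\frac{1-u^b}{p}.
\end{equation}
Note that $qg_0+pg_1=1$. Since $g_0$ and $g_1$ are linearly independent, the map $f\mapsto c_f$ is injective. The comonotonic pmf $f^c$ has $f^c(\bs0)=q$ and $f^c(\bs1)=p$. It gives the EPD copula, with density $c^{EPD}=qg_{\bs0}+pg_{\bs1}$.

\subsection{Divergences from independence}

\begin{definition}
Let $c$ be a bounded density on $[0,1]$ or $[0,1]^d$. For a continuous convex function $\Phi$ on $[0,\infty)$, its $\Phi$-divergence from the uniform density is $\int\Phi(c)-\Phi(1)$. Its R\'enyi divergence of order $\alpha>0$ is
$$D_\alpha(c)=\frac1{\alpha-1}\log\int c^\alpha\quad(\alpha\neq1),\qquad D_1(c)=\int c\log c.$$
\end{definition}

For a copula density, $D_1$ is the Kullback-Leibler divergence from independence and $-D_1$ is the entropy. The Hellinger distance and the $\chi^2$-divergence are increasing functions of $D_{1/2}$ and $D_2$, respectively. A \emph{maximizer} of $D_\alpha$ is a pmf that maximizes $D_\alpha(c_f)$ over $\mathcal B_d(p)$.

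\begin{lemma}\label{lem:extreme}
Let $f$ be a maximizer of $D_\alpha$. If the support of $f$ contains the support of some $f^\circ\in\mathcal B_d(p)$, then $f=f^\circ$. In particular, either $f=f^c$ or $f(\bs0)f(\bs1)=0$.
\end{lemma}
\begin{proof}
The divergence $D_\alpha(c_f)$ is a strictly increasing function of $\int\Phi(c_f)$, where $\Phi(x)$ is $-x^\alpha$, $x\log x$ or $x^\alpha$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This integral is strictly convex in $f$, so $f$ is an extremal point. For small $\eta>0$, we have $f=\eta f^\circ+(1-\eta)f'$ with $f'\in\mathcal B_d(p)$. Hence $f=f^\circ$.
\end{proof}

\subsection{A univariate comparison}

The next lemma shows that the less likely Bernoulli outcome has the less uniform density. Its proof is the cut criterion of \cite{KN63}.

\begin{lemma}\label{lem:cut}
Let $\Phi$ be continuous and convex. If $p<1/2$, then $\int\Phi(g_0)\leq\int\Phi(g_1)$. If $p>1/2$, the reverse inequality holds. Both are strict when $\Phi$ is strictly convex.
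\end{lemma}
\begin{proof}
The functions $g_0$ and $G(u)=g_1(1-u)$ are increasing, vanish at $0$ and integrate to $1$. If $b<1$, then $G-g_0$ is strictly convex. It is therefore negative on some interval $(0,u_0)$ and positive on $(u_0,1]$. With $\Phi'$ the right derivative, we have on $(0,1]$
$$\Phi(G)-\Phi(g_0)\geq\Phi'(g_0)(G-g_0)\geq\Phi'(g_0(u_0))(G-g_0).$$
The right side integrates to zero. If $\Phi$ is strictly convex, the first inequality is strict almost everywhere. If $b>1$, then $g_0-G$ is strictly convex and the two functions exchange roles.
\end{proof}

For a given order $\alpha$, we write
$$M_i=\int g_i^\alpha,\qquad \overline D_\alpha=qD_\alpha(g_0)+pD_\alpha(g_1),\qquad D_\alpha^-=\min_iD_\alpha(g_i),\qquad D_\alpha^+=\max_iD_\alpha(g_i).$$
By Lemma \ref{lem:cut},
\begin{equation}\label{eq:strict}
D_\alpha^-<\overline D_\alpha<D_\alpha^+\qquad\text{for all }\alpha>0\text{ and }p\neq1/2,
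\end{equation}
and $D_\alpha^+$ is attained by the less likely outcome.

\section{Comparisons in a fixed dimension}\label{sec:all}

\subsection{Integer orders}

\begin{proposition}\label{prop:integer}
For every $p$, every $d$ and every integer $n\geq2$, the pmf $f^c$ is a maximizer of $D_n$. It is the only one if $p\neq1/2$. If $p=1/2$, the maximizers of $D_2$ are the uniform pmfs on the pairs $\{\bs i,\bs1-\bs i\}$.
\end{proposition}
\begin{proof}
Let $\bs I^{(1)},\dots,\bs I^{(n)}$ be independent copies of $\bs I$, and let $W_m=\int\prod_{j=1}^ng_{I_m^{(j)}}$. The distribution of $W_m$ depends on neither $m$ nor $f$. By the inequality of arithmetic and geometric means,
$$\int c_f^n=E\left[\prod_{m=1}^dW_m\right]\leq E\left[W_1^d\right].$$
Equality holds if and only if $W_1=\dots=W_d$ almost surely, which is the case for $f^c$.

Suppose that equality holds. If $p\neq1/2$, let all the copies equal a point $\bs i$ of the support. Since $M_0\neq M_1$, the components of $\bs i$ are all equal, so $f=f^c$. If $p=1/2$ and $n=2$, then $W_m$ is $4/3$ when the two copies agree at $m$ and $2/3$ otherwise. Equality then means that any two distinct points of the support differ in every component.
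\end{proof}

\subsection{FGM copulas}

For FGM copulas, the EPD density is the largest in the majorization order of \cite{Joe87}.

\begin{theorem}\label{thm:fgm}
Let $p=1/2$. For every $d$, every $f\in\mathcal B_d(1/2)$ and every continuous convex $\Phi$,
$$\int\Phi(c_f)\leq\int\Phi(c^{EPD}).$$
If $\Phi$ is strictly convex, equality holds if and only if $f$ is uniform on a pair $\{\bs i,\bs1-\bs i\}$. These pmfs give the EPD copula and its reflections in subsets of the coordinates.
\end{theorem}
\begin{proof}
Here $g_0(u)=2u=g_1(1-u)$. Let $\bs V$ be uniform on $[0,1]^d$ and independent of $\bs I$. With $\ell=\frac12\log(g_0/g_1)$, define
$$A=\prod_{m=1}^d\sqrt{g_0(V_m)g_1(V_m)},\qquad S=\sum_{m=1}^d(1-2I_m)\ell(V_m),\qquad S_0=\sum_{m=1}^d\ell(V_m).$$
Then
$$c_f(\bs V)=E[Ae^S\mid\bs V],\qquad E[S\mid\bs V]=0,\qquad c^{EPD}(\bs V)=A\cosh S_0.$$
Replacing $V_m$ by $1-V_m$ preserves $A$ and changes the sign of $\ell(V_m)$. Hence $(A,S)$, $(A,-S)$ and $(A,S_0)$ have the same distribution.

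Fix $t>0$. If $A<t$, define $\sigma>0$ by $A\cosh\sigma=t$ and let $\gamma=\sinh(\sigma)/\sigma$. If $A\geq t$, let $\sigma=0$ and $\gamma=1$. The strictly convex function $x\mapsto A(e^x-\gamma x)$ equals $t$ at $\pm\sigma$ in the first case, and it is at least $t$ everywhere in the second. In both cases, it is less than $t$ exactly when $|x|<\sigma$.

Since $\gamma$ is a function of $\bs V$, we have $c_f(\bs V)=E[A(e^S-\gamma S)\mid\bs V]$. Jensen's inequality gives
\begin{align*}
E\left[(t-c_f(\bs V))_+\right]&\leq E\left[(t-Ae^S+A\gamma S)\ind_{\{|S|<\sigma\}}\right]\\
&=E\left[(t-A\cosh S)\ind_{\{|S|<\sigma\}}\right]=E\left[(t-c^{EPD}(\bs V))_+\right].
\end{align*}
The first equality comes from averaging over $(A,S)$ and $(A,-S)$, all terms being bounded on $\{|S|<\sigma\}$.

On $[0,2^d]$, the function $\Phi(x)$ is an affine function plus $\int_{(0,2^d)}(t-x)_+\,\Phi''(\mathrm dt)$, where $\Phi''$ is a nonnegative measure. Both densities integrate to one, so the inequality follows.

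If $\Phi$ is strictly convex, then $\Phi''$ charges every interval. By continuity in $t$, equality for $\Phi$ forces equality in the last display for every $t$. Then $c_f(\bs V)$ and $c^{EPD}(\bs V)$ have the same distribution, and Proposition \ref{prop:integer} with $n=2$ identifies $f$. Conversely, reflections preserve $\int\Phi(c)$.
\end{proof}

\subsection{Bivariate case}

In two dimensions, the same inequality holds for every shape parameter.

\begin{proposition}\label{prop:bivariate}
If $d=2$, then $\int\Phi(c_f)\leq\int\Phi(c^{EPD})$ for every $p$, every $f\in\mathcal B_2(p)$ and every continuous convex $\Phi$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:fgm}, we may assume $p\neq1/2$. Let $x=1-g_0=b(g_1-1)$ and $\beta=\min(b,1/b)$. The density of \eqref{eq:hk} is $1+\theta x(u)x(v)$ with $-\beta/b\leq\theta\leq1/b$, and the upper endpoint is the EPD copula. By convexity in $\theta$, it suffices to compare the endpoints. Lemma \ref{lem:cut} says that $-\beta x(V)$ is smaller than $x(V)$ in the convex order, for $V$ uniform. Apply this to the convex function $y\mapsto\Phi(1+yx(v)/b)$ and integrate over $v$.
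\end{proof}

\section{Extreme positive dependence in high dimensions}\label{sec:epd}

\subsection{Orders above one}

\begin{theorem}\label{thm:above}
Fix $p\neq1/2$ and $\alpha>1$. For all sufficiently large $d$, the pmf $f^c$ is the unique maximizer of $D_\alpha$, and
$$D_\alpha(c^{EPD})=dD_\alpha^++\frac{\alpha}{\alpha-1}\log\min(p,q)+o(1).$$
\end{theorem}
\begin{proof}
Let $r=\min(p,q)$, $M=\max(M_0,M_1)$ and $\varrho=(\min(M_0,M_1)/M)^{1/\alpha}<1$. Let $R$ count the components of $\bs I$ that take the less likely value, so that $E[R]=rd$. By Lemma \ref{lem:cut} and Minkowski's inequality,
$$\|c_f\|_\alpha\leq M^{d/\alpha}E[\varrho^{d-R}],\qquad rM^{d/\alpha}\leq\|c^{EPD}\|_\alpha\leq(r+\varrho^d)M^{d/\alpha}.$$
The second pair of inequalities gives the expansion.

Suppose that $f\neq f^c$ is a maximizer. By Lemma \ref{lem:extreme}, $R$ takes all its values in $[0,d-1]$ or all its values in $[1,d]$. Bound the convex function $x\mapsto\varrho^{d-x}$ by its chord on that interval. In the two cases, $E[\varrho^{d-R}]$ is at most
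$$\varrho\,\frac{rd}{d-1}+\varrho^d\qquad\text{and}\qquad r-\frac{1-r}{d-1}+\varrho^{d-1},$$
respectively. Both are less than $r$ for large $d$, a contradiction.
\end{proof}

\subsection{Entropy}

The order $\alpha=1$ is more delicate. Since $\MI(\bs I;\bs U)=E[\log g_{\bs I}(\bs U)]-E[\log c_f(\bs U)]$, we have
\begin{equation}\label{eq:mi}
D_1(c_f)=d\overline D_1-\MI(\bs I;\bs U).
\end{equation}
Thus every pmf with bounded entropy comes within a constant of the maximum. For $f^c$, the mutual information is at most $h(p)$. We will show that it exceeds $h(p)$ whenever $f(\bs0)f(\bs1)=0$ and $d$ is large.

A \emph{noisy copy} of a bit is that bit, flipped with probability $1/3$ independently of everything else. Let $\psi(n)$ be the mutual information between a Bernoulli variable $J$ with mean $p$ and $n$ noisy copies $Y_1,\dots,Y_n$ of it.

\begin{lemma}\label{lem:psi}
The sequence $\psi$ is nondecreasing and concave, $\psi(0)=0$, and $\psi(n)\geq h(p)-(8/9)^{n/2}$.
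\end{lemma}
\begin{proof}
The increment $\psi(n)-\psi(n-1)=H(Y_n\mid Y_1,\dots,Y_{n-1})-h(1/3)$ is nonnegative, and it is nonincreasing by exchangeability. Apply the inequality $h(x)\leq2\sqrt{x(1-x)}$ to the posterior probability of $\{J=1\}$. This gives
$$H(J\mid Y_1,\dots,Y_n)\leq2\sqrt{pq}\left(2\sqrt{2/9}\right)^n\leq(8/9)^{n/2}.\qedhere$$
\end{proof}

The next lemma bounds the mutual information by a quantity that involves only two independent draws from $f$. It relies on revealing side information, a standard device in coding theory.

\begin{lemma}\label{lem:pair}
Let $f\in\mathcal B_d(p)$ and let $\bs I'$ be an independent copy of $\bs I$. Then
$$\MI(\bs I;\bs U)\geq\frac{E[\psi(\Delta(\bs I,\bs I'))]}{2pq}.$$
\end{lemma}
\begin{proof}
We first extract a noisy copy of $I_m$ from $U_m$. Let $B_m$ be the indicator of $\{U_m\leq(1+p)/3\}$, and let $e_i=\Pr(B_m\neq i\mid I_m=i)$. Since $1+p\leq3^p$, we have $e_0=((1+p)/3)^{1/q}\leq1/3$. The identity $qe_0+p(1-e_1)=(1+p)/3$ then gives $e_1\leq1/3$. Given $\bs U$, draw independent bits $Y_m$ with means
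$$\frac13+\frac{B_m-e_0}{3(1-e_0-e_1)}\in[0,1].$$
Each $Y_m$ is a noisy copy of $I_m$. By data processing and the chain rule,
\begin{equation}\label{eq:chain}
\MI(\bs I;\bs U)\geq\MI(\bs I;\bs Y)=\sum_{m=1}^d\left\{H(Y_m\mid Y_1,\dots,Y_{m-1})-h(1/3)\right\}.
\end{equation}

Fix $m$. Generate $\bs I$ as $\bs X^J$, where $J$, $\bs X^0$ and $\bs X^1$ are independent, $J$ is Bernoulli with mean $p$, and $\bs X^j$ has the distribution of $\bs I$ given $I_m=j$. Conditioning on $(\bs X^0,\bs X^1)$ can only decrease the $m$th term of \eqref{eq:chain}. Given this pair, $Y_l$ is independent noise at each position where the two vectors agree. At each position where they differ, which includes $m$, the sum $Y_l+X_l^0$ modulo $2$ is a noisy copy of $J$. The $m$th term is therefore at least $E[\psi(n)-\psi(n-1)]$, where $n$ counts the disagreements between $\bs X^0$ and $\bs X^1$ in positions $1,\dots,m$.

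The unordered pair $\{\bs X^0,\bs X^1\}$ is distributed as $\{\bs I,\bs I'\}$ given $I_m\neq I_m'$, an event of probability $2pq$. Let $\Delta_m$ count the disagreements between $\bs I$ and $\bs I'$ in positions $1,\dots,m$. The lower bound for the $m$th term then equals $E[\psi(\Delta_m)-\psi(\Delta_{m-1})]/(2pq)$. Summing over $m$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:kl}
Let $p\neq1/2$, and let $d$ satisfy
\begin{equation}\label{eq:threshold}
2d\,(8/9)^{\lfloor d/2\rfloor/2}\leq|1-2p|\,h(p).
\end{equation}
Then $f^c$ is the unique maximizer of $D_1$. That is, the EPD copula has strictly smaller entropy than every other $d$-variate GFGM copula with common shape parameter $p$. Moreover,
$$0\leq D_1(c^{EPD})-\left(d\overline D_1-h(p)\right)\leq(8/9)^{d/2}.$$
\end{theorem}
\begin{proof}
For $f^c$, Lemma \ref{lem:pair} gives $\psi(d)\leq\MI(\bs I;\bs U)\leq h(p)$. The last claim follows from \eqref{eq:mi} and Lemma \ref{lem:psi}.

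Suppose that $f\neq f^c$ is a maximizer. Let $\varepsilon=|1-2p|$, $n=\lfloor d/2\rfloor$ and $T=\Delta(\bs I,\bs I')/d$, so that $E[T]=2pq$. By Lemma \ref{lem:psi},
$$\psi(dT)\geq\psi(n)\min(1,2T)\geq\psi(n)\{T+T(1-T)\}.$$

For $l\neq m$, let $\delta_{lm}=\Pr(I_l=1,I_m=0)$. The margins are equal, so $\delta_{lm}=\delta_{ml}\leq\min(p,q)$, and
$$\Pr(I_l\neq I_l',\,I_m=I_m')=2\delta_{lm}(1-2\delta_{lm})\geq2\varepsilon\delta_{lm}.$$
Summing over ordered pairs gives $d^2E[T(1-T)]\geq2\varepsilon E[N(d-N)]$. By Lemma \ref{lem:extreme}, either $N\geq1$ almost surely or $d-N\geq1$ almost surely. Hence $E[N(d-N)]\geq d\min(p,q)\geq dpq$, and $E[T(1-T)]\geq2pq\varepsilon/d$.

Lemmas \ref{lem:psi} and \ref{lem:pair}, together with \eqref{eq:threshold}, now yield
$$\MI(\bs I;\bs U)\geq\psi(n)\left(1+\frac\varepsilon d\right)\geq h(p)\left(1-\frac{\varepsilon}{2d}\right)\left(1+\frac\varepsilon d\right)>h(p).$$
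By \eqref{eq:mi}, this means $D_1(c_f)<D_1(c^{EPD})$, a contradiction.
\end{proof}

\section{Orders below one}\label{sec:below}

In this section, $p\neq1/2$ and $\alpha\in(0,1)$. We write
$$s=1-\alpha,\qquad\overline M=M_0^qM_1^p=e^{-s\overline D_\alpha},\qquad\lambda=\log(M_1/M_0)\neq0,\qquad Z=\lambda(N-pd).$$
Then $E[Z]=0$ and $\int g_{\bs i}^\alpha=\overline M^de^{\lambda(|\bs i|-pd)}$. Since $x\mapsto x^\alpha$ is concave and subadditive,
\begin{equation}\label{eq:sandwich}
E[e^Z]\leq\overline M^{-d}\int c_f^\alpha\leq\sum_{\bs i}f(\bs i)^\alpha e^{\lambda(|\bs i|-pd)}.
\end{equation}
Maximizing $D_\alpha$ now means minimizing $\int c_f^\alpha$.

\subsection{The largest divergence}

\begin{theorem}\label{thm:below}
Fix $p\neq1/2$ and $\alpha\in(0,1)$. There is a constant $\kappa$, depending only on $p$ and $\alpha$, such that for every $d$,
$$d\overline D_\alpha-\kappa\leq\max_{f\in\mathcal B_d(p)}D_\alpha(c_f)\leq d\overline D_\alpha,\qquad\left|D_\alpha(c^{EPD})-dD_\alpha^-\right|\leq\kappa,$$
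and every maximizer satisfies $E|N-pd|\leq\kappa$. In particular, $f^c$ is not a maximizer for large $d$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:sandwich}, since $E[e^Z]\geq1$. Applied to $f^c$, \eqref{eq:sandwich} places $\int(c^{EPD})^\alpha$ between $qM_0^d+pM_1^d$ and $M_0^d+M_1^d$. This gives the estimate for the EPD copula.

For the lower bound, we construct a pmf for which the right side of \eqref{eq:sandwich} is bounded in $d$. Fix an integer $K\geq3/\min(p,q)$, and let $a_j=(2^j-1)Kp$ for $j\geq0$. Choose integers $z_{jm}\in\{\lfloor a_j\rfloor,\lceil a_j\rceil\}$, for $m=1,\dots,d$, such that $|\sum_mz_{jm}-da_j|\leq1$. For $j\geq1$, let $n_{jm}=z_{jm}-2z_{j-1,m}$. Since $a_j-2a_{j-1}=Kp$, we have
$$0\leq n_{jm}\leq K,\qquad\Big|\sum_mn_{jm}-Kpd\Big|\leq3,\qquad\sum_{j\geq1}2^{-j}n_{jm}=\lim_{j\to\infty}2^{-j}z_{jm}=Kp.$$

For each $j$, build a $K\times d$ binary matrix one column at a time. The $n_{jm}$ ones of column $m$ go in the next $n_{jm}$ rows in cyclic order. The row sums then differ by at most one, so each is within $2$ of $pd$. Select the $j$th matrix with probability $2^{-j}$, and let $\bs I$ be a uniformly chosen row of it. Then $\Pr(I_m=1)=\sum_j2^{-j}n_{jm}/K=p$. By subadditivity, the right side of \eqref{eq:sandwich} is at most
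$$\kappa_0=e^{2|\lambda|}K^{s}\sum_{j\geq1}2^{-j\alpha}<\infty.$$
This proves the lower bound.

It also shows that every maximizer has $E[e^Z]\leq\kappa_0$. Hence $E|Z|=2E[Z_+]\leq2\kappa_0$, which bounds $E|N-pd|$. The last claim follows from \eqref{eq:strict}.
\end{proof}

\begin{remark}\label{rem:structure}
Theorem \ref{thm:below} has two consequences for the maximizers.
\begin{enumerate}
\item Their average pairwise Spearman's rho is $O(1/d)$. Indeed, the pair $(U_l,U_m)$ has Spearman's rho $3\,\mathrm{Cov}(I_l,I_m)/(2-p)^2$ by \cite[Corollary 3.1]{CMMS24}, and $\Var(N)\leq d\,E|N-pd|\leq\kappa d$.
\item They are not exchangeable when $d$ is large. By Markov's inequality, some $n$ with $|n-pd|\leq2\kappa$ has $\Pr(N=n)\geq1/(8\kappa+2)$. Suppose that $f$ is exchangeable, and let $\hat c$ be the density of $\bs U$ given $N=n$. Since $qg_0+pg_1=1$, we have $\binom dnp^nq^{d-n}\hat c\leq1$, so $\hat c=O(\sqrt d)$. As $\int\hat c^{\,\alpha}\geq(\sup\hat c)^{-s}$, it follows that $D_\alpha(c_f)=O(\log d)$, which contradicts the theorem. In particular, the exchangeable extreme negative dependence copula of \cite{BCLM24} is not a maximizer.
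\end{enumerate}
\end{remark}

\begin{corollary}
Fix $p\neq1/2$. For all sufficiently large $d$, the EPD copula maximizes neither the Hellinger distance nor the total variation distance from independence among GFGM copulas with common shape parameter $p$.
\end{corollary}
\begin{proof}
The Hellinger distance is the case $\alpha=1/2$. The total variation distance is $1-\int\min(c_f,1)$. Let $j$ be the more likely Bernoulli outcome and $\bs j=(j,\dots,j)$, so that $c^{EPD}\geq g_{\bs j}/2$. By Chernoff's theorem \cite{C52},
$$\left(\int\min(g_{\bs j},1)\right)^{1/d}\longrightarrow\min_{0\leq\alpha\leq1}\int g_j^\alpha.$$
The minimum is attained at some $\alpha\in(0,1)$. A maximizer of $D_\alpha$ for this order has $\int\min(c_f,1)\leq\int c_f^\alpha=O(\overline M^d)$. Since $\overline M<M_j$ by Lemma \ref{lem:cut}, it is farther from independence than the EPD copula for large $d$.
\end{proof}

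\subsection{Block construction}

\begin{definition}
Let $\min(p,q)=1/k$ for an integer $k\geq3$, and let $k$ divide $d$. Split the $d$ components into $k$ blocks of equal size and choose one block uniformly at random. Give its components the less likely Bernoulli outcome, and give all the others the more likely one. The resulting element of $\mathcal B_d(p)$ is called a block pmf.
\end{definition}

\begin{theorem}\label{thm:block}
Fix $\alpha\in(0,1)$ and $p$ with $\min(p,q)=1/k$ for an integer $k\geq3$. For every sufficiently large multiple $d$ of $k$, the maximizers of $D_\alpha$ are exactly the block pmfs, and the maximum is $d\overline D_\alpha-\log k+o(1)$.
\end{theorem}
\begin{proof}
We take $p=1/k$. The argument for $q=1/k$ is the same with the labels $0$ and $1$ exchanged. All block pmfs have the same divergence, since they differ by a permutation of the coordinates. For each multiple $d$ of $k$, let $f$ be any maximizer. It suffices to show that $f$ is a block pmf for large $d$ and to compute its divergence. Comparing $f$ with a block pmf in \eqref{eq:sandwich} gives
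\begin{equation}\label{eq:compare}
E[e^Z]\leq\overline M^{-d}\int c_f^\alpha\leq k^s.
\end{equation}

\emph{Step 1: a change of measure.} Let $\tilde g_i=g_i^\alpha/M_i$, and define $\tilde g_{\bs i}$ and $\tilde c=\sum_{\bs i}f(\bs i)\tilde g_{\bs i}$ as in \eqref{eq:density}. Given $\bs I$, let $\bs V$ have density $\tilde g_{\bs I}$. Let $\pi_{\bs i}=f(\bs i)\tilde g_{\bs i}/\tilde c$ be the posterior pmf, and let $L=\tilde g_{\bs I}(\bs V)/\tilde c(\bs V)$. By concavity, with sums over the support of $f$,
$$c_f^\alpha=\left(\sum_{\bs i}\pi_{\bs i}\frac{f(\bs i)g_{\bs i}}{\pi_{\bs i}}\right)^\alpha\geq\sum_{\bs i}f(\bs i)g_{\bs i}^\alpha\left(\frac{\tilde g_{\bs i}}{\tilde c}\right)^s.$$
Integrating and using \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:tilt}
E\left[e^Z(L/k)^s\right]\leq k^{-s}\overline M^{-d}\int c_f^\alpha\leq1.
\end{equation}
Jensen's inequality then gives $\MI(\bs I;\bs V)=E[\log L]\leq\log k$.

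\emph{Step 2: the posterior is concentrated near $\bs I$.} This step follows the chain rule argument behind pinning lemmas, see \cite{M08}. Let $\tau>0$ be the total variation distance between $\tilde g_0$ and $\tilde g_1$. By Pinsker's inequality, a bit with mean $x$ and its observation through $(\tilde g_0,\tilde g_1)$ have mutual information at least $2\tau^2x(1-x)$. Draw $\bs I^*$ from the posterior, independently of $\bs I$ given $\bs V$. By the chain rule,
$$\log k\geq2\tau^2\sum_mE[\Var(I_m\mid V_1,\dots,V_{m-1})]\geq2\tau^2\sum_mE[\Var(I_m\mid\bs V)]=\tau^2E[\Delta(\bs I,\bs I^*)].$$

Let $B(\bs i)$ be the Hamming ball of radius $\sqrt d$ around $\bs i$. Let $\mathcal G$ be the event that $N\geq pd/2$ and that $B(\bs I)$ has posterior mass at least $1-d^{-1/4}$. By Markov's inequality, the last display and Theorem \ref{thm:below}, we have $\Pr(\mathcal G)\to1$.

\emph{Step 3: $Z\to0$ and $L\to k$ in probability.} The margins of $f$ limit the mass of a ball, because
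$$p|\bs i|=\sum_{\bs j}f(\bs j)\sum_mi_mj_m\geq f(B(\bs i))\left(|\bs i|-\sqrt d\right).$$
Thus $f(B(\bs i))\leq1/k+o(1)$, uniformly over $|\bs i|\geq pd/2$. On $\mathcal G$, we have
$$\frac{1-d^{-1/4}}{L}\leq\sum_{\bs j\in B(\bs I)}f(\bs j)\frac{\tilde g_{\bs j}(\bs V)}{\tilde g_{\bs I}(\bs V)}.$$
Given $\bs I$, the right side has mean $f(B(\bs I))$. Hence $W=k/L$ satisfies $E[W\ind_{\mathcal G}]\leq1+o(1)$.

Consider the function
$$F(z,w)=e^zw^{-s}-1-z+s(w-1)=(e^y-1-y)+s(w-1-\log w),\qquad y=z-s\log w.$$
It is nonnegative, and it is bounded away from zero outside each neighbourhood of $(0,1)$. From \eqref{eq:tilt} and $E[Z]=0$,
$$E[F(Z,W)\ind_{\mathcal G}]\leq\Pr(\mathcal G^c)+E[Z_+\ind_{\mathcal G^c}]+s\left(E[W\ind_{\mathcal G}]-\Pr(\mathcal G)\right)\leq o(1).$$
Here we used that $Z_+$ is uniformly integrable, by \eqref{eq:compare}. So $Z\to0$ and $L\to k$ in probability. Since $N-pd$ is an integer, $\Pr(N=d/k)\to1$. By Fatou's lemma, the left side of \eqref{eq:tilt} tends to one, which gives the stated value of the maximum.

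\emph{Step 4: the posterior is concentrated at $\bs I$.} The variable $L^*=\tilde g_{\bs I^*}(\bs V)/\tilde c(\bs V)$ has the same distribution as $L$, so it also tends to $k$ in probability. For $\eta>0$, let $Q(\eta)$ be the largest probability, under $\tilde g_0$ or $\tilde g_1$, that $\log(\tilde g_1/\tilde g_0)$ falls in an interval of length $2\eta$. This ratio is strictly monotone, so $Q(\eta)\to0$ as $\eta\to0$.

For $\bs i\neq\bs j$, the event $\{|\log(\tilde g_{\bs j}/\tilde g_{\bs i})|\leq\eta\}$ has probability at most $Q(\eta)$ under $\tilde g_{\bs i}$. To see this, choose a coordinate where $\bs i$ and $\bs j$ differ and condition on all the others. The joint density of $(\bs I,\bs I^*,\bs V)$ is $f(\bs i)f(\bs j)\tilde g_{\bs i}\tilde g_{\bs j}/\tilde c$. Therefore
$$\Pr\left(\bs I\neq\bs I^*,\ L^*\leq2k,\ |\log(L^*/L)|\leq\eta\right)\leq2kQ(\eta).$$
Letting $d\to\infty$ and then $\eta\to0$, we find that $E[\pi_{\bs I}(\bs V)]=\Pr(\bs I=\bs I^*)\to1$. Since $\pi_{\bs I}(\bs V)=f(\bs I)L\leq1$, it follows that $f(\bs I)\to1/k$ in probability.

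\emph{Step 5: conclusion.} By Steps 3 and 4, all but $o(1)$ of the mass of $f$ lies on vectors that have $d/k$ ones and mass $1/k+o(1)$. For large $d$, there are exactly $k$ such vectors. Every margin has mean $1/k$, so each component equals one in exactly one of them. These vectors therefore form the support of a block pmf. By Lemma \ref{lem:extreme}, $f$ is that block pmf.
\end{proof}

\begin{example}
Let $p=2/3$, which corresponds to $b=2$ in \eqref{eq:hk}. Condition \eqref{eq:threshold} holds for all $d\geq280$, so the EPD copula then has the smallest entropy. For $\alpha=1/2$, we have $M_0=\sqrt3/2$ and $M_1=\pi\sqrt6/8$. Hence $D_{1/2}^-\approx0.078$ and $\overline D_{1/2}\approx0.148$. In high dimensions, the copula with three blocks has the largest divergence of order $1/2$, about $1.9$ times that of the EPD copula.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Within the FGM family, the most concordant copula is also the farthest from independence, for every $\Phi$-divergence. Within the GFGM family with a common shape parameter $p\neq1/2$, this remains true in two dimensions. In high dimensions, it holds for the R\'enyi orders $\alpha\geq1$ and fails for the orders $\alpha<1$. The cause is Lemma \ref{lem:cut}: the two components of the Coxian-2 construction are at different divergences from the uniform density. Orders above one reward the event that all the Bernoulli variables take the rare value. Orders below one penalize fluctuations in their sum.

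Two questions remain open. First, for $p\neq1/2$ and $\alpha\geq1$, we cover every dimension only when $\alpha$ is an integer greater than one. For the other such orders, including the entropy, we cover $d=2$ and all large $d$. We expect the EPD copula to have minimal entropy in the remaining dimensions too, but we have not proved it. Second, for $p\neq 1/2$ and $\alpha<1$, the exact maximizers in high dimensions are identified only in the setting of Theorem \ref{thm:block}.

\end{document}
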